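# Tight Bounds for Teaching Learnable Real-Valued Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic theorem of machine teaching says that every finite class of VC dimension $d$ contains a concept with a teaching set whose size depends on $d$ alone. We show that this theorem fails in regression, where the fat-shattering dimension takes the place of the VC dimension. We construct finite classes of $[0,1]$-valued functions with $\mathrm{fat}_\gamma\le 2/\gamma$ at every scale, in which any two concepts are at distance $1$ and every concept needs arbitrarily many exactly labeled examples. We then determine the worst-case rate. The $N$-element subclasses of any learnable class have best-case teaching dimension $(\log N)^{o(1)}$, and every rate of this form is reached by some learnable class. In particular, even the $O(\log\log N)$ bound of Moran, Shpilka, Wigderson and Yehudayoff (FOCS 2015) does not extend. Compton, Pabbaraju and Zhivotovskiy (2025) showed that greedy teachers with small lookahead must depend on the size of the class. For real-valued classes, all teachers must.

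## 1 Introduction

A central question in machine teaching is whether classes that are easy to learn are also easy to teach. For a finite binary class $\mathcal C$ on a domain $\mathcal X$, the *best-case teaching dimension* $\mathrm{TS}_{\min}$ is the least number of labeled points that single out some concept of $\mathcal C$. Its maximum over subclasses is the Recursive Teaching Dimension (Doliwa et al., 2014). The question is whether these quantities are bounded by the parameter that governs learning, independently of $|\mathcal C|$.

For binary classes of VC dimension $d$, the answer is now known. Halving gives $\mathrm{TS}_{\min}\le\log|\mathcal C|$, and Moran et al. (2015) improved this to $O(d2^d\log\log|\mathcal C|)$. Chen, Cheng and Tang (2016) removed the dependence on $|\mathcal C|$, and Hu et al. (2017) obtained $O(d^2)$. Benevides et al. (2026) proved a matching lower bound, answering the question of Simon and Zilles (2015); see also the concurrent preprints arXiv:2612.20212 and arXiv:2612.23478.

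All of these upper bounds come from greedily adding a few labeled points that leave few concepts. Compton, Pabbaraju and Zhivotovskiy (2025) showed that this procedure can use $\Omega(\log\log|\mathcal C|)$ points when it adds at most $cd$ points per round, for a small constant $c$. Their classes have many levels, and the greedy teacher spends a round on each. These classes nevertheless have small $\mathrm{TS}_{\min}$, so a better teacher avoids the cost.

We study the same question for real-valued classes $\mathcal C\subseteq[0,1]^{\mathcal X}$. A set $S\subseteq\mathcal X$ is an *$\varepsilon$-teaching set* for $f\in\mathcal C$ if every $g\in\mathcal C$ that agrees with $f$ on $S$ satisfies $\|f-g\|_\infty\le\varepsilon$. We write $\mathrm{TS}^\varepsilon_{\min}(\mathcal C)$ for the least size of such a set over all $f\in\mathcal C$. Throughout, $0<\varepsilon<1$, so for binary classes this is $\mathrm{TS}_{\min}$. Labels are exact, which only strengthens lower bounds.

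A set $Z$ is *$\gamma$-shattered* if there is a witness $a:Z\to\mathbb R$ such that, for each $Z_0\subseteq Z$, some concept is at least $a+\gamma$ on $Z_0$ and at most $a-\gamma$ on $Z\setminus Z_0$. The largest size of such a set is $\mathrm{fat}_\gamma$. The largest size with a constant witness is $V_\gamma$. Witness values lie in $[\gamma,1-\gamma]$, and grouping them into intervals of length $\gamma$ gives

$$V_\gamma\le \mathrm{fat}_\gamma\le V_{\gamma/2}/\gamma. \tag{1}$$

We call a class *learnable* if $\mathrm{fat}_\gamma$ is finite for all $\gamma>0$. This condition characterizes uniform convergence and agnostic learning (Alon et al., 1997; Bartlett, Long and Williamson, 1996).

There is reason to expect the binary theory to extend. Moran et al. (2015) treated teaching and sample compression in parallel, and size-independent compression does extend to learnable real-valued classes (Hanneke, Kontorovich and Sadigurschi, 2019). For teaching, there are results on particular learners (Liu and Zhu, 2016), but the only general bounds we know are of halving type. The closest is the safe winnowing lemma of Aaronson and Drucker (2014), which tolerates small label errors and is logarithmic in a covering number of the class.

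Our main result shows that the binary theory does not extend, and identifies what replaces it.

**Theorem 1.** *Let $\tau^\varepsilon_{\mathcal H}(N)$ be the maximum of $\mathrm{TS}^\varepsilon_{\min}(\mathcal C)$ over nonempty $\mathcal C\subseteq\mathcal H$ with $|\mathcal C|\le N$.*

1. *If $\mathcal H$ is learnable, then $\tau^\varepsilon_{\mathcal H}(N)\le(\log N)^{o(1)}$ for every $\varepsilon$.*
2. *For every function $\psi\ge1$ with $\psi(N)=(\log N)^{o(1)}$, there is a learnable class $\mathcal H$ such that $\tau^\varepsilon_{\mathcal H}(N)\ge\psi(N)$ for every $\varepsilon$ and all large $N$.*

The table records what happens under more specific assumptions. In the real-valued rows, multiplicative constants may depend on $\varepsilon$ and on the assumed dimension bound.

| | **Upper Bound** | **Lower Bound** |
|---|---|---|
| Binary, VC dimension $d$ | $O(d^2)$; Hu et al. | $\Omega(d^2)$; Benevides et al. |
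| $\mathrm{fat}_\gamma=o(\log(1/\gamma))$ | $O(1)$; Theorem 13 | $\Omega(1)$; trivial |
| $\mathrm{fat}_\gamma\le2/\gamma$ at all scales | $(\log\lvert\mathcal C\rvert)^{o(1)}$; Theorem 10 | $\Omega(\sqrt{\log\log\lvert\mathcal C\rvert})$; Theorem 2 |
| $\mathrm{fat}_\gamma\le1/\gamma$ at one scale $\gamma$ | $O\big((\log\lvert\mathcal C\rvert)^{O(\sqrt{\gamma/\varepsilon})}\big)$; Theorem 10 | $(\log\lvert\mathcal C\rvert)^{2^{-O(1/\gamma)}}$; Theorem 7 |

Teaching can therefore be arbitrarily expensive at the fat-shattering rate of monotone functions on a line. The classes that show this have all pairwise distances equal to $1$, so the conclusion does not depend on how nearby concepts are treated. For instance, take any learner that returns the first consistent concept in a fixed order. On the last concept, it has error $1$ unless it receives a full teaching set. In terms of $V_\gamma$ we obtain an exact dichotomy: an assumption $V_\gamma\le v(\gamma)$, with $v\ge 2$ nonincreasing, guarantees bounded teaching sets if and only if $v$ is bounded (Corollary 6).

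Two quantitative questions remain open. We do not locate the transition between the rates $\log(1/\gamma)$ and $1/\gamma$, and the bounds in the last two rows of the table do not match.

Section 2 treats the case $\mathrm{fat}_\gamma\le2/\gamma$, and Section 3 gives the stronger lower bound at a fixed scale. Section 4 proves the upper bound. Appendix A shows how much of the binary argument survives. Logarithms are in base $2$.

## 2 Lower bound for $\mathrm{fat}_\gamma\le 2/\gamma$

Our first construction follows Compton et al. (2025) in stacking levels whose sizes grow by a fixed power. The way the levels are joined is different: each level will cost one example to any teacher.

**Theorem 2 (Lower bound at all scales).** *For all integers $k,r\ge1$, there is a class $\mathcal F_k$ on a finite domain such that*

1. *$V_\gamma(\mathcal F_k)\le2$ for $\gamma>1/(2r)$, and $\mathrm{fat}_\gamma(\mathcal F_k)\le k+1$ for all $\gamma>0$,*
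2. *$\log|\mathcal F_k|\le2^{(r+4)k}$,*
3. *any two concepts are at distance $1$, and $\mathrm{TS}^\varepsilon_{\min}(\mathcal F_k)\ge k$.*

*In particular, for $r=k$ we have $\mathrm{fat}_\gamma(\mathcal F_k)\le2/\gamma$ for all $\gamma>0$, and $\mathrm{TS}^\varepsilon_{\min}(\mathcal F_k)=\Omega(\sqrt{\log\log|\mathcal F_k|})$.*

**Construction of the class.** Let $R=2^r$. Define a fading function on the nonnegative integers by

$$\varphi(0)=1,\qquad \varphi(\rho)=\max\Big\{0,\ 1-\frac{\log\rho}{r}\Big\}\quad(\rho\ge1).$$

It is nonincreasing, it is positive exactly when $\rho<R$, and it satisfies

$$\varphi(0)=\varphi(1)=1,\qquad \varphi(2\rho)\ge\varphi(\rho)-1/r. \tag{2}$$

Let $\mathcal F_1=\{(1,0),(0,1)\}$ on a two-point domain $\mathcal X_1$. Suppose that $\mathcal F_j$ on $\mathcal X_j$ has been built, and put $q=|\mathcal F_j|$.

For all $\Delta\ge4$ and $g\ge3$, there is a simple $\Delta$-regular graph with girth at least $g$ and at most $\Delta^g$ vertices (Erdős and Sachs, 1963). Take one with $\Delta=2q$ and $g=4R+1$, and call its vertex set $W$. Orient it along Euler tours, so that each vertex has $q$ outgoing edges. At each vertex, label these edges bijectively by the concepts of $\mathcal F_j$.

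Let $\mathrm{dist}$ denote directed distance. The girth condition gives the following property.

> **(G)** Two vertices are joined by at most one undirected path of length at most $2R$. Every directed walk of length at most $2R$ is a path, and is thus the unique shortest directed path between its ends.

*Domain.* We set $\mathcal X_{j+1}=W\times\mathcal X_j$. The point $(v,x)$ is said to lie *over* $v$.

*Concept class.* The class $\mathcal F_{j+1}$ has one concept $f_e$ for each edge $e$. Let $w$ be the tail of $e$. If $\mathrm{dist}(v,w)<R$, the *route* from $v$ to $e$ is the shortest directed path from $v$ to $w$, followed by $e$. Let $u_{v,e}\in\mathcal F_j$ be the label of the first edge of this route. We define

$$f_e(v,x)=\begin{cases}\min\{\varphi(\mathrm{dist}(v,w)),\ u_{v,e}(x)\}&\text{if }\mathrm{dist}(v,w)<R,\\ 0&\text{otherwise.}\end{cases}$$

Thus $f_e$ displays the label of $e$ over $w$, and it displays faded labels over the vertices upstream of $w$.

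**Claim 3 (Separation).** *Every concept of $\mathcal F_j$ attains the value $1$, and concepts with different indices are at distance $1$.*

*Proof.* This holds for $j=1$. Over the tail of $e$, the concept $f_e\in\mathcal F_{j+1}$ equals the label of $e$. By induction it attains $1$, and two edges with a common tail give concepts at distance $1$.

Now let $e,e'$ have tails $w\ne w'$. By (G), the distances $\mathrm{dist}(w,w')$ and $\mathrm{dist}(w',w)$ are not both less than $R$. Say $\mathrm{dist}(w,w')\ge R$. Then $f_{e'}$ vanishes over $w$, where $f_e$ attains $1$. ∎

**Size of teaching set.** *Intuition.* To rule out the other edges leaving $w$, the teacher must teach a concept of $\mathcal F_j$ over $w$. None of those examples reveals whether the target has moved one edge forward.

**Lemma 4.** *For every $f\in\mathcal F_j$ and every set $S$ of fewer than $j$ points, another concept of $\mathcal F_j$ agrees with $f$ on $S$.*

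*Proof.* The case $j=1$ is clear. Consider $f_e\in\mathcal F_{j+1}$ and $|S|\le j$, where $e$ has tail $w$ and label $u$.

**Case 1: fewer than $j$ points of $S$ lie over $w$.** By induction, some $u'\ne u$ agrees with $u$ on the corresponding points of $\mathcal X_j$. Let $e'$ be the edge leaving $w$ with label $u'$. Then $f_{e'}$ agrees with $f_e$ on the points of $S$ over $w$. The two concepts also agree over every $v\neq w$, since the routes from $v$ to $e$ and to $e'$, when they exist, have the same length and first edge.

**Case 2: all of $S$ lies over $w$.** Let $e'$ be any edge leaving the head of $e$. The route from $w$ to $e'$ begins with $e$, and $\varphi(1)=1$. Hence $f_{e'}(w,\cdot)=u=f_e(w,\cdot)$. ∎

Together with Claim 3, this proves Part 3 of Theorem 2.

**Dimension of the concept class.** We show that any satisfiable system of lower bounds on a concept follows from a few of them. The number needed grows with the level if we want an exact implication. For a common threshold, it stays at two if we allow an error of $1/r$.

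**Lemma 5.** *Let $Z\subseteq\mathcal X_j$ be nonempty and let $b:Z\to(0,1]$. Suppose some concept of $\mathcal F_j$ is at least $b$ on $Z$.*

*(a) There is a nonempty $Z_0\subseteq Z$ with $|Z_0|\le j+1$ such that every concept that is at least $b$ on $Z_0$ is at least $b$ on $Z$.*

*(b) If $b$ is constant, there is a nonempty $Z_0\subseteq Z$ with $|Z_0|\le2$ such that every concept that is at least $b$ on $Z_0$ is at least $b-1/r$ on $Z$.*

*Proof.* For $j=1$, the set $Z$ is a single point. We pass from $j$ to $j+1$.

Let $f_{e^*}\ge b$ on $Z$, and let $w^*$ be the tail of $e^*$. For $z=(v_z,x_z)\in Z$, let $\rho_z<R$ be the largest integer with $\varphi(\rho_z)\ge b(z)$. Then $\mathrm{dist}(v_z,w^*)\le\rho_z$. By (G), the shortest paths from the vertices $v_z$ to $w^*$ stay together once they meet. Let $m$ be the first vertex common to all of them, and let $Z_m$ be the set of points of $Z$ over $m$.

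For $z\notin Z_m$, let $u_z$ be the label of the first edge on the path from $v_z$ to $m$. Since $f_{e^*}(z)\ge b(z)$, we have $u_z(x_z)\ge b(z)$.

Call a subset of $Z$ an *anchor* if it contains a point of $Z_m$, or two points outside $Z_m$ whose paths first meet at $m$. Suppose that $f_e\ge b$ on an anchor, and let $w$ be the tail of $e$. We claim that

$$\mathrm{dist}(m,w)\le\rho_z\quad\text{for some $z$ in the anchor}. \tag{3}$$

This is immediate if the anchor contains a point of $Z_m$. Otherwise, let its two points lie over $v$ and $v'$. Their paths to $m$ together form an undirected path from $v$ to $v'$ of length less than $2R$. So do their paths to $w$, cut at the first common vertex $m'$. By (G), these two undirected paths are equal. Exactly one vertex of this path has no outgoing edge on the path, so $m'=m$. The shortest path from $v$ to $w$ therefore passes through $m$, which gives (3).

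By (3), for every $z\in Z$ the walk from $v_z$ through $m$ to $w$ has length less than $2R$. By (G) it is the shortest path. Hence

$$f_e(z)=\min\big\{\varphi\big(\mathrm{dist}(v_z,m)+\mathrm{dist}(m,w)\big),\ u(x_z)\big\}, \tag{4}$$

where $u=u_z$ for $z\notin Z_m$, and $u=u_{m,e}$ for $z\in Z_m$. If the total distance is at least $R$, both sides of (4) are zero.

We now choose an anchor $Z_1$.

- If $Z_m$ is empty, two of the paths enter $m$ by different edges, by the choice of $m$. Let $Z_1$ consist of the two corresponding points.
- If $Z_m$ is nonempty, apply the induction hypothesis to the points $x_z$, $z\in Z_m$, whose bounds are satisfied by $u_{m,e^*}$. Let $Z_1\subseteq Z_m$ correspond to the set given by (a) or by (b), according to the part being proved.

In either case, if $f_e\ge b$ on $Z_1$, then for every $z\in Z$ the second term in (4) is at least $b(z)$ in part (a), and at least $b-1/r$ in part (b). It remains to bound the first term.

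For (b), all $\rho_z$ equal one number $\rho$. Both distances in (4) are at most $\rho$, so the first term is at least $\varphi(2\rho)\ge b-1/r$ by (2). We take $Z_0=Z_1$.

For (a), let $z_0$ minimize $\rho_z-\mathrm{dist}(v_z,m)$ over $Z$, and take $Z_0=Z_1\cup\{z_0\}$. This set has at most $j+2$ points. By (4), the inequality $f_e(z_0)\ge b(z_0)$ implies that $\mathrm{dist}(m,w)$ is at most this minimum. The first term is then at least $\varphi(\rho_z)\ge b(z)$ for every $z$. ∎

Suppose that a nonempty set $Z$ is $\gamma$-shattered by $\mathcal F_k$ with witness $a$. Apply Lemma 5 with $b=a+\gamma$. Some concept is at least $b$ on $Z_0$ and at most $b-2\gamma$ on $Z\setminus Z_0$. Part (a) therefore forces $Z=Z_0$, so $|Z|\le k+1$. If $a$ is constant and $2\gamma>1/r$, part (b) gives $|Z|\le2$ in the same way. This proves Part 1.

**Size of the concept class.** We have $|\mathcal F_{j+1}|=q|W|\le q(2q)^{4R+1}$ with $q=|\mathcal F_j|\ge2$. Thus

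$$\log|\mathcal F_{j+1}|\le(8R+3)\log|\mathcal F_j|\le2^{r+4}\log|\mathcal F_j|,$$

which proves Part 2.

**Concluding the case $r=k$.** For $\gamma>1/k$, Part 1 and (1) give $\mathrm{fat}_\gamma\le2/\gamma$. For $\gamma\le1/k$, we have $\mathrm{fat}_\gamma\le k+1\le2/\gamma$. Finally, $\log\log|\mathcal F_k|\le5k^2$. Theorem 2 is proved. ∎

The two properties in (2) play opposite roles. The equality $\varphi(0)=\varphi(1)$ hides one step from the teacher at every level. The logarithmic decay ensures that the extra freedom at each level shows up only within a margin of $1/r$. Because levels are combined by a minimum, these margins do not add up. Since $r$ can be chosen independently of $k$, we also obtain the following.

**Corollary 6 (Dichotomy).** *Fix $\varepsilon$ and a nonincreasing function $v:(0,\infty)\to\{2,3,\dots\}$. Then $\mathrm{TS}^\varepsilon_{\min}$ is bounded over all finite classes satisfying $V_\gamma\le v(\gamma)$ for every $\gamma$ if and only if $v$ is bounded.*

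*Proof.* Suppose $v$ is unbounded. Given $k$, choose $r$ with $v(1/(2r))\ge k+1$. The class of Theorem 2 satisfies the assumption and has $\mathrm{TS}^\varepsilon_{\min}\ge k$.

Suppose instead that $v\le d$, and let $\mathcal C$ satisfy the assumption. As $\mathcal C$ is finite, each binary class $\{\mathbf 1[f\ge b]:f\in\mathcal C\}$ has VC dimension at most $d$. The concepts $(x,i)\mapsto\mathbf 1[f(x)\ge i\varepsilon]$, with integers $1\le i\le1/\varepsilon$, therefore form a class of VC dimension at most $d/\varepsilon$. By Hu et al. (2017), one of them has a teaching set of size $O(d^2/\varepsilon^2)$. Its projection to $\mathcal X$ is an $\varepsilon$-teaching set for a corresponding $f$. ∎

## 3 Lower bound for a fixed scale

For fixed $r$, Theorem 2 gives a lower bound of $\Omega(\log\log|\mathcal C|)$, the rate found by Moran et al. (2015) and Compton et al. (2025) for greedy teachers. We now show that the cost can be exponentially larger. Unlike those of Section 2, the classes here are not required to be separated.

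**Theorem 7 (Lower bound at a fixed scale).** *For all integers $k\ge1$ and $r\ge2$, there is a class $\mathcal G_{k,r}$ on a finite domain such that*

1. *$V_\gamma(\mathcal G_{k,r})\le1$ for $\gamma>1/(2r)$, and hence $\mathrm{fat}_\gamma(\mathcal G_{k,r})\le1/\gamma$ for $\gamma>1/r$,*
2. *$\log|\mathcal G_{k,r}|\le(k+1)^{2^{r+1}}$,*
3. *$\mathrm{TS}^\varepsilon_{\min}(\mathcal G_{k,r})\ge k+1\ge(\log|\mathcal G_{k,r}|)^{2^{-(r+1)}}$.*

*Intuition.* The finite paths from the root of an infinite, infinitely branching tree form a class of VC dimension $1$ with no finite teaching sets. Any path can be extended by a fresh vertex, and that vertex implies all earlier ones. We imitate this in a finite class by letting a point remember earlier points only through coarser descriptions. Each implication then loses one of $r$ levels. The digraphs of Anbalagan et al. (2015), in which every small set is dominated although there are no short directed cycles, are similar in spirit.

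**Construction of the class.** For $1\le t\le r$, let $s_t=(k+1)^{2^{r-t}}$. Thus $s_r=k+1$ and $s_{t}=s_{t+1}^2$.

*Domain.* We define sets of descriptions $D_1,\dots,D_r$. Let $D_1$ be a set of $2s_1$ elements. For $t\ge2$, let

$$D_t=\{(y,M):\ y\in M\subseteq D_{t-1},\ |M|\le s_t\}.$$

For $x=(y,M)\in D_t$, we call $\pi(x)=y$ its *coarsening* and $M(x)=M$ its *memory*. The domain is $\mathcal X=D_r$. A point $x\in\mathcal X$ has descriptions $x_r=x$ and $x_{t-1}=\pi(x_t)$.

*Concept class.* A sequence $A=(A_1,\dots,A_r)$ with $A_t\subseteq D_t$ is *admissible* if

- (i) $|A_t|\le s_t$ for all $t$;
- (ii) $M(x)\subseteq A_{t-1}$ whenever $t\ge2$ and $x\in A_t$;
- (iii) $\pi(x)\in M(y)$ or $\pi(y)\in M(x)$ whenever $t\ge2$ and $x,y\in A_t$.

The class $\mathcal G_{k,r}$ consists of the functions

$$f_A(x)=\frac1r\,\big|\{t:x_t\in A_t\}\big|$$

for admissible $A$. By (ii), $x_t\in A_t$ implies $x_{t-1}\in A_{t-1}$. Hence $f_A(x)\ge t/r$ if and only if $x_t\in A_t$.

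**Size of teaching set.**

**Lemma 8.** *For every admissible $A$ and every $S\subseteq\mathcal X$ with $|S|\le k$, there is an admissible $A'$ such that $f_{A'}=f_A$ on $S$ and $\|f_{A'}-f_A\|_\infty=1$.*

*Proof.* We first discard everything that the labels on $S$ do not require. Put $P_t=\{x_t:x\in S\}\cap A_t$, and define

$$B_r=P_r,\qquad B_t=P_t\cup\bigcup_{y\in B_{t+1}}M(y)\quad(t<r).$$

By (ii) and downward induction, $P_t\subseteq B_t\subseteq A_t$. Also $|B_t|\le s_t-1$. This is clear for $t=r$, and for $t<r$ it follows from

$$|B_t|\le k+(s_{t+1}-1)s_{t+1}\le s_{t+1}^2-1.$$We next add a fresh point. Since $s_1+k<2s_1$, we may choose $z_1\in D_1$ outside $A_1\cup\{x_1:x\in S\}$. For $t\ge2$, put

$$z_t=\big(z_{t-1},\ \{z_{t-1}\}\cup\pi(B_t)\big).$$

The memory of $z_t$ has at most $s_t$ elements, so $z_t\in D_t$. Let $A'_t=B_t\cup\{z_t\}$.

Condition (i) holds by the bound on $|B_t|$. Condition (ii) holds on $B_t$ by definition, and it holds for $z_t$ because $\pi(B_t)\subseteq B_{t-1}$. Condition (iii) is inherited from $A_t$ for pairs in $B_t$. For the remaining pairs, it holds because $\pi(A'_t)\subseteq M(z_t)$. So $A'$ is admissible.

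Let $x\in S$. Since $x_1\ne z_1$, we have $x_t\ne z_t$ for all $t$. Therefore

$$x_t\in A'_t\iff x_t\in B_t\iff x_t\in A_t,$$

and $f_{A'}(x)=f_A(x)$. Finally, $f_{A'}(z_r)=1$, whereas $f_A(z_r)=0$ because $z_1\notin A_1$. ∎

This proves the first inequality in Part 3.

**Dimension of the concept class.**

**Claim 9.** *Suppose some concept is at least $b$ at both $x$ and $y$. Then, after possibly exchanging $x$ and $y$, every concept with $f(x)\ge b$ has $f(y)\ge b-1/r$.*

*Proof.* Let $t=\lceil rb\rceil$. If $t\le1$, there is nothing to prove. Otherwise $x_t,y_t\in A_t$ for some admissible $A$. By (iii), we may assume that $y_{t-1}\in M(x_t)$. If $f_{A'}(x)\ge b$, then $x_t\in A'_t$, and (ii) gives $y_{t-1}\in A'_{t-1}$. Hence $f_{A'}(y)\ge(t-1)/r\ge b-1/r$. ∎

So no two points are $\gamma$-shattered with a constant witness when $2\gamma>1/r$. With (1), this proves Part 1.

**Size of the concept class.** An element $(y,M)$ of $D_t$ is specified by a list of $s_t$ elements of $D_{t-1}$ that begins with $y$. Hence, for every $t$,

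$$\log|D_t|\le s_2\cdots s_r\log(2s_1)\le s_1^2/2.$$

Here we used $s_2\cdots s_r=s_1/(k+1)$ and $\log(2s_1)\le s_1$. There are at most $(|D_t|+1)^{s_t}\le|D_t|^{2s_t}$ choices for $A_t$, and $\sum_t s_t\le2s_1$. Therefore

$$\log|\mathcal G_{k,r}|\le2s_1^3\le s_1^4=(k+1)^{2^{r+1}}.$$

This gives Part 2 and the rest of Part 3. Theorem 7 is proved. ∎

**Concluding Part 2 of Theorem 1.** For large $N$, let $k_N=\lceil\psi(N)\rceil$, and let $r_N$ be the largest integer $r$ with $(k_N+1)^{2^{r+1}}\le\log N$. Since $\psi(N)=(\log N)^{o(1)}$, we have $r_N\to\infty$.

Place the classes $\mathcal C_N=\mathcal G_{k_N,r_N}$ on disjoint domains, extend their concepts by zero, and let $\mathcal H$ be their union. By Theorem 7, $|\mathcal C_N|\le N$ and $\mathrm{TS}^\varepsilon_{\min}(\mathcal C_N)\ge\psi(N)$.

It remains to check that $\mathcal H$ is learnable. If $\mathcal H$ $\gamma$-shatters a nonempty set, some concept is positive on the whole set. The set thus lies in the domain of a single $\mathcal C_N$. Requiring a high value at one of its points forces the concept to belong to $\mathcal C_N$, so

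$$\mathrm{fat}_\gamma(\mathcal H)\le1+\sup_N\mathrm{fat}_\gamma(\mathcal C_N).$$

Each term in the supremum is finite. All but finitely many are at most $1/\gamma$, because $r_N\to\infty$. ∎

## 4 Upper bound for learnable classes

The exponent in Theorem 7 tends to zero with the scale. We show that this is necessary.

**Theorem 10 (Upper bound).** *There is an absolute constant $c>0$ with the following property. Let $s\ge2$ be an integer, and let $\mathcal C$ be a finite class with $|\mathcal C|\ge2$ and $\mathrm{fat}_{c\varepsilon/s^2}(\mathcal C)\le d$. Then*

$$\mathrm{TS}^\varepsilon_{\min}(\mathcal C)=O_{d,s,\varepsilon}\big((\log|\mathcal C|)^{4/s}\big).$$

For the subclasses of a learnable class, the theorem applies with every $s$. This gives Part 1 of Theorem 1.

*Intuition.* We use the idea of Moran et al. (2015): label two points on which few concepts differ. When no such pair remains, a small set of points represents the whole domain. For real-valued classes, each passage to a smaller domain costs some accuracy. We can afford only $s$ passages, so each must reduce the logarithm of the size by a factor of about $(\log|\mathcal C|)^{1/s}$.

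We need the following weakened form of a published bound.

**Lemma 11 (Rudelson and Vershynin, 2006, Theorem 4.4).** *There is an absolute constant $c_0>0$ such that, for all $\alpha\in(0,1)$, $t\in(0,1/2)$ and $d'$, the following holds for some $A\ge1$. If a class of $[0,1]$-valued functions on $n$ points has $\mathrm{fat}_{c_0\alpha t}\le d'$, then each subset $G$ with pairwise sup-distances greater than $t$ satisfies*

$$\log|G|\le A(\log2n)^{1+\alpha}.$$

**Construction of the teaching set.** Put $\alpha=1/s$, $t=\varepsilon/(6s)$, $\gamma_0=c_0\alpha t$ and $c=c_0/12$. The assumption reads $\mathrm{fat}_{\gamma_0/2}(\mathcal C)\le d$.

We will also apply Lemma 11 to the dual class, which consists of the functions $f\mapsto f(x)$. Its dimension is bounded by the argument of Assouad (1983). Suppose it $\gamma$-shatters $2^{n}$ concepts with a constant witness. Index these by the subsets of $\{1,\dots,n\}$, and choose a point $x_i$ that is high on the concepts whose index contains $i$ and low on the others. Then $\mathcal C$ $\gamma$-shatters $x_1,\dots,x_n$. By (1), the dual class therefore has $\mathrm{fat}_{\gamma_0}\le2^{d+1}/\gamma_0$.

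Fix a constant $A$ for which Lemma 11 applies to $\mathcal C$, to its dual, and hence to all their restrictions. All constants below depend only on $d,s,\varepsilon$. Let $L=\log|\mathcal C|$ and $K_j=\lceil L^{1-j/s}\rceil$ for $0\le j\le s$. For a set $G$ of concepts, write

$$G_{y,y'}=\{g\in G:|g(y)-g(y')|>t\}.$$

> **Algorithm 1: Teaching by pairs in $s$ phases**
>
> Start with $S=\emptyset$, $Y=\mathcal X$ and $\mathcal C'=\mathcal C$. For $j=1,\dots,s$:
>
> 1. Let $G$ be a maximal subset of $\mathcal C'$ with pairwise sup-distances on $Y$ greater than $t$.
> 2. While there are $y,y'\in Y$ and $f\in\mathcal C'$ with $|f(y)-f(y')|>3t$ and $|G_{y,y'}|\le2^{-K_j}|G|$:
>    - add $y,y'$ to $S$;
>    - keep in $\mathcal C'$ only the concepts that agree with $f$ at $y$ and $y'$;
>    - replace $G$ by $G_{y,y'}$.
> 3. Replace $Y$ by a maximal subset in which all distinct $y,y'$ satisfy $|G_{y,y'}|>2^{-K_j}|G|$.
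>
> Return $S\cup Y$ and any $f\in\mathcal C'$.

**Size of teaching set.** Throughout Step 2, each concept of $\mathcal C'$ is within $t$ on $Y$ of some member of $G$. This holds initially by maximality. It is preserved because a function within $t$ of a surviving concept has values at $y$ and $y'$ more than $t$ apart. Since $\mathcal C'$ is never empty, neither is $G$. The loop in phase $j$ therefore runs at most $\ell_j/K_j$ times, where $\ell_j$ is the value of $\log|G|$ in Step 1.

**Claim 12 (Few points remain).** *There is a constant $A'\ge1$ such that $\log(2|Y|)\le A'K_j^{1+\alpha}$ after phase $j$.*

*Proof.* Write $K=K_j$. Take any $n\ge2$ points of the new set $Y$, and let $\lambda=\lceil\log n\rceil$. Draw $2^{K+1}\lambda$ independent uniform members of $G$. For a given pair $y,y'$ of the points, the sample misses $G_{y,y'}$ with probability at most $e^{-2\lambda}<n^{-2}$. So some sample meets all these sets.

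On that sample, the $n$ dual functions have pairwise distances greater than $t$. Lemma 11 gives

$$\log n\le A(K+2+\log\lambda)^{1+\alpha}.$$

If $\log\lambda\le K$, the right side is at most $16AK^{1+\alpha}$. Otherwise $\lambda-1\le16A(\log\lambda)^2$, which bounds $\lambda$ in terms of $A$. ∎

For $j\ge2$, Lemma 11 and Claim 12 give

$$\ell_j\le A\big(A'K_{j-1}^{1+\alpha}\big)^{1+\alpha}\le BK_{j-1}^{1+3\alpha},\qquad B=A(A')^2.$$

The bound $\ell_j\le BK_{j-1}^{1+3\alpha}$ also holds for $j=1$, since $\ell_1\le L\le K_0$. The number of points added in phase $j$ is thus at most

$$2B\,\frac{K_{j-1}}{K_j}\,K_{j-1}^{3/s}\le2B\cdot2L^{1/s}\cdot(2L)^{3/s}\le16BL^{4/s}.$$

As $K_s=1$, the final set $Y$ has at most $2^{A'}$ points. The output has size at most $16sBL^{4/s}+2^{A'}$.

**Accuracy of the teaching set.** Suppose a point $y$ is removed in Step 3 of phase $j$. By maximality, some retained $y'$ has $|G_{y,y'}|\le2^{-K_j}|G|$. Since the loop has ended, $|h(y)-h(y')|\le3t$ for all $h\in\mathcal C'$.

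Following these replacements through the $s$ phases, we find for each $x\in\mathcal X$ a point $y$ in the final set $Y$ such that $|h(x)-h(y)|\le3st$ for all $h$ in the final class $\mathcal C'$. Let $f$ be the returned concept, and let $g\in\mathcal C$ agree with $f$ on $S\cup Y$. Then $g\in\mathcal C'$ and $g(y)=f(y)$, so

$$|f(x)-g(x)|\le6st=\varepsilon.$$

Theorem 10 follows, and with it Theorem 1. ∎

## Appendix A. Bounding $\mathrm{TS}_{\min}$ for slowly growing dimension

The exchange argument of Chen, Cheng and Tang (2016) can be adapted to real-valued classes, at the price of tripling the scale in each round.

**Theorem 13.** *If $\mathcal C$ is finite, $\mathrm{fat}_\gamma(\mathcal C)\le d$ and $\varepsilon\ge2\cdot3^d\gamma$, then $\mathrm{TS}^\varepsilon_{\min}(\mathcal C)\le d2^{d+1}$.*

If $\mathrm{fat}_\gamma(\mathcal H)=o(\log(1/\gamma))$, then $3^{\mathrm{fat}_\gamma(\mathcal H)}\gamma\to0$. The theorem then shows that $\tau^\varepsilon_{\mathcal H}$ is bounded for every $\varepsilon$.

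*Proof.* If $d=0$, any two concepts differ by less than $2\gamma$ at every point, so the empty set suffices. Assume $d\ge1$.

A *constraint* has the form $f(x)\ge b$ or $f(x)\le b$. Its *relaxation* is $f(x)>b-2\gamma$ or $f(x)<b+2\gamma$, respectively. Consider lists of $d2^d$ constraints, with repetitions allowed, that are satisfied by some concept. Choose such a list $T$ for which the fewest concepts satisfy all the relaxations. Let $\mathcal C_T$ be the set of concepts satisfying $T$ itself. We claim that $\mathrm{fat}_{3\gamma}(\mathcal C_T)\le d-1$.

Suppose instead that $\mathcal C_T$ $3\gamma$-shatters a set $Z$ of size $d$, with witness $a$. For $\sigma\in\{\pm1\}^Z$, let $P_\sigma$ be the list of $d$ constraints $\sigma_z(f(z)-a(z))\ge3\gamma$.

For each constraint of $T$, there is a $\sigma$ such that the relaxations of $P_\sigma$ imply its relaxation within $\mathcal C$. To see this, take a constraint $f(x)\ge b$; the other direction is symmetric. If no $\sigma$ works, then every sign pattern on $Z$ is realized with margin $\gamma$ both by a concept with $f(x)\ge b$ and by a concept with $f(x)\le b-2\gamma$.

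- If $x\notin Z$, then $Z\cup\{x\}$ is $\gamma$-shattered, contrary to $\mathrm{fat}_\gamma(\mathcal C)\le d$.
- If $x\in Z$, then $b\le a(x)-\gamma$ and $b\ge a(x)+3\gamma$, which is impossible.

By the pigeonhole principle, one $\sigma$ works for $d$ entries of $T$. Replace these entries by $P_\sigma$. The new list is satisfied by a concept of $\mathcal C_T$ that realizes $\sigma$. Its relaxations imply those of $T$, and they exclude the concepts of $\mathcal C_T$ that realize $-\sigma$. This contradicts the choice of $T$ and proves the claim.

Label the points appearing in $T$ according to any concept of $\mathcal C_T$. The consistent concepts form a nonempty subclass of $\mathcal C_T$, to which induction applies with parameters $3\gamma$ and $d-1$. The total number of labeled points is at most $\sum_{j=1}^dj2^j\le d2^{d+1}$. ∎
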